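# On the Price of Codimension in Robust Classification

Claude

*Autonomous unpublished manuscript*

**Abstract.** Khoury and Hadfield-Menell proposed that the codimension of the data manifold is a cause of adversarial vulnerability. The evidence so far concerns particular learning algorithms. We prove that codimension is an obstacle for every algorithm, and we determine its size. Suppose each class lies on a $k$-dimensional Lipschitz manifold in $\mathbb R^d$, and write $d-1=qk+b$ with $0\le b<k$. Up to one logarithmic factor, learning the maximum margin decision boundary to within $\tau$ takes $\tau^{-\alpha}$ samples in the worst case, where
$$\alpha=k-\left(k-\tfrac b2\right)2^{-q}.$$
This exponent equals $k/2$ in codimension one, rises strictly with every added dimension, and tends to $k$. Nearest neighbors attains it, and the same exponent gives the size of the smallest robust models. Against an adversary with a fixed radius we prove that (1) the optimal exponent also tends to $k$, (2) ball-based adversarial training has exponent exactly $\alpha$, and (3) nearest neighbors is polynomially better in high codimension. The main tool is a sharp version of the Dudley–Bronshteyn–Ivanov theorem for low-dimensional sets.

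**keywords:** adversarial examples, codimension, sample complexity, nearest neighbors, convex approximation

## 1 Introduction

A classifier can be accurate on natural inputs and still fail on small perturbations of them (Szegedy et al., 2014). Khoury and Hadfield-Menell (2018) offered a geometric explanation. If the data lie on a $k$-dimensional manifold in $\mathbb R^d$, then the learner observes $k$ dimensions while the adversary can move in all $d$. The *codimension* $d-k$ should therefore make robust learning harder.

Their theorems do not settle whether this is so. Their sample lower bounds apply to specific algorithms. Their upper bound for nearest neighbors does not involve $d$ at all: a cover of the manifold with about $\tau^{-k}$ points gives a robustness radius within $\tau$ of the best possible. For flat manifolds they show that about $\tau^{-k/2}$ points are enough. All of this is consistent with codimension having no effect on a well-chosen learner.

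In this paper we show that codimension is what decides between $\tau^{-k/2}$ and $\tau^{-k}$. We hold fixed the dimension, the size and the separation of the classes, and vary only $d$. The resulting exponent $\alpha$ begins as follows.

| codimension | 1 | 2 | 3 | 4 | $\to\infty$ |
|---|---|---|---|---|---|
| curves ($k=1$) | 1/2 | 3/4 | 7/8 | 15/16 | 1 |
| surfaces ($k=2$) | 1 | 5/4 | 3/2 | 13/8 | 2 |

Our contributions are the following. First, we prove a packing theorem: at most about $\tau^{-\alpha}$ points of a $k$-dimensional set can each protrude by $\tau$ from all the others. Second, we show that $\tau^{-\alpha}$ is the minimax sample complexity of learning the maximum margin boundary, so high codimension nearly squares the amount of data that any learner needs. Third, we study an adversary with a fixed radius. There (1) every learner has exponent at least $k-k^2/(d-1)$, (2) training in balls around the data has exponent exactly $\alpha$, which approaches $k$ exponentially fast, and (3) nearest neighbors has exponent at most $k-k^2/(12(d+2)^2)$. Finally, we show that the smallest models that represent the maximum margin boundary have size $\tau^{-\alpha}$, up to logarithmic factors.

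## 2 Related Work

### 2.1 Adversarial Examples

The closest work is Khoury and Hadfield-Menell (2018), from which we take the geometric setting, the decision axis and the model of adversarial training. Their Theorem 4 separates adversarial training from nearest neighbors by a factor $2^{k/2}$. Our separation is a power of $1/\tau$. Their Theorem 7 bounds the number of linear regions needed to separate two concentric spheres. We give matching bounds on model size in every codimension.

Melamed et al. (2023) and Haldar et al. (2024) prove that codimension makes certain gradient-trained two-layer networks vulnerable. Li et al. (2022) prove lower bounds on network size that are exponential in the intrinsic dimension. Schmidt et al. (2018) give a dimension-dependent sample lower bound for Gaussian data, and Zhang et al. (2026) give minimax rates for smooth distributions. In these last two works the data are full-dimensional.

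Wang et al. (2018) analyze the robustness of nearest neighbors. Bhattacharjee and Chaudhuri (2021) introduce robustness regions that extend to the maximum margin boundary, and give conditions for consistency. Our regions $V_\tau(x)$ are an additive, bounded version of theirs. We know of no earlier result in which the optimal exponent for robust learning grows with $d$ while $k$ is fixed.

### 2.2 Manifold Estimation and Convex Approximation

The minimax exponents for estimating a smooth manifold do not depend on the ambient dimension (Genovese et al., 2012; Aamari and Levrard, 2019). Our manifolds are only Lipschitz, like the outputs of a ReLU generator. Lack of smoothness is also a known feature of image manifolds (Wakin et al., 2005).

A convex body of unit diameter is within $\tau$ of a polytope with $O(\tau^{-(d-1)/2})$ facets (Dudley, 1974) or vertices (Bronshteyn and Ivanov, 1975). Arya et al. (2012) and Arya and Mount (2023) improve this for bodies of small area or volume. For the convex hull of a general space curve of unit length, these bounds give $\tau^{-1}$, and ours gives $\tau^{-3/4}\log(1/\tau)$.

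Our packing argument borrows two ideas. One is the polarity between caps and Voronoi cells used by Arya et al. (2012). The other is the injectivity of $(x,z)\mapsto x+\lambda z$ on a monotone set (Minty, 1962). The new step is to compare the resulting packings with the volume of the $\lambda$-tube around the data at every scale $\lambda$.

## 3 The Geometry of Robust Learning

Fix $1\le k<d$. We write $|\cdot|$ for the Euclidean norm and $B(x,r)$ for a closed ball. Constants in $O(\cdot)$ and $\lesssim$ depend only on $d$, and $\tau>0$ is always sufficiently small in terms of $d$.

A *class manifold* is the image of an injective $1$-Lipschitz map $[0,1]^k\to\mathbb R^d$. A *data manifold* is a union $\mathcal M=\mathcal M_1\cup\mathcal M_2$ of two class manifolds at distance at least $2$. Points of $\mathcal M_i$ have label $i$. By subdividing the cube, we see that $S=\mathcal M$ has the following property:
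$$\text{for } 0<\delta\le1,\quad S \text{ is covered by } O(\delta^{-k}) \text{ sets of diameter } \delta. \tag{1}$$

The *decision axis* $\Lambda$ is the set of points equidistant from $\mathcal M_1$ and $\mathcal M_2$. It is the maximum margin decision boundary. Its distance from $\mathcal M$ is $\operatorname{rch}\Lambda=\frac12\operatorname{dist}(\mathcal M_1,\mathcal M_2)\ge1$.

We consider two *threat regions* for a point $x\in\mathcal M_1$, and symmetrically for $\mathcal M_2$:
$$B(x,1-\tau)\ \subset\ V_\tau(x)=\{z\in B(x,2):\ |z-x|+2\tau\le\operatorname{dist}(z,\mathcal M_2)\}.$$
The union of the balls is the tube of radius $1-\tau$ around $\mathcal M$. The union of the regions $V_\tau(x)$ consists of the points within distance $2$ of $\mathcal M$ whose distances to the two classes differ by at least $2\tau$. A classifier that is correct there has recovered the decision axis up to the tolerance $\tau$.

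Let $P$ be any distribution on $\mathcal M$. The *axis risk* of a classifier $f$ is the probability over $x\sim P$ that $f$ disagrees with the label of $x$ somewhere in $V_\tau(x)$. The *ball risk* is defined in the same way with $B(x,1-\tau)$, and is at most the axis risk. A learner may be randomized and may know $k$ and $\tau$. Its *worst-case risk* is the supremum, over $\mathcal M$ and $P$, of its expected risk after $n$ independent labeled samples.

Write $d-1=qk+b$ with $0\le b<k$. Split $d-1$ into parts $q_1,\dots,q_k$ that differ by at most one. Our exponent is
$$\alpha=\sum_{t=1}^k\left(1-2^{-q_t}\right)=k-\left(k-\tfrac b2\right)2^{-q}.$$

Finally, for points $x_1,x_2,\dots$ define the affine functions $h_{ij}(z)=\frac12(|z-x_i|^2-|z-x_j|^2)$. They satisfy
$$h_{ji}=-h_{ij},\qquad h_{il}=h_{ij}+h_{jl},\qquad h_{ij}(z')-h_{ij}(z)=\langle x_i-x_j,\,z-z'\rangle. \tag{2}$$

## 4 Few Points of a Manifold are Exposed

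In the next theorem, $z_i$ is a point of the Voronoi cell of $x_i$ that lies far from $x_i$. It plays the role of a pole in surface reconstruction (Amenta and Bern, 1999).

**Theorem 1.** *Let $S\subset\mathbb R^d$ satisfy (1). Let $x_1,\dots,x_N\in S$ and $z_1,\dots,z_N\in\mathbb R^d$ satisfy $\frac12\le|z_i-x_i|\le2$. Suppose that for all $i\neq j$,*
$$|z_i-x_j|\ge|z_i-x_i|\qquad\text{and}\qquad\langle x_i-x_j,\,z_i-z_j\rangle\ge\tau.$$
*Then $N\lesssim\tau^{-\alpha}\log(1/\tau)$.*

*Proof.* After splitting the indices into $O(1)$ groups and translating, we may assume that every $x_i$ lies in $B(0,1)$. Let $g_i=\max_j h_{ij}$, where $j=i$ is allowed. This function is convex and nonnegative, and it vanishes at $x_i$ and $z_i$. Define the thickened Voronoi cell
$$F_i=\{z\in B(0,3):g_i(z)\le\tau\}.$$
For $0<\lambda\le1$ put
$$W_i=\tfrac78z_i+\tfrac18F_i,\qquad U_i=\{v\in B(0,\lambda):\ |\langle v,w\rangle|\le\tau/8\ \text{ for all } w\in F_i-F_i\}.$$

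*Step 1: the sets $x_i+U_i+\lambda W_i$ are pairwise disjoint.* Take $i\ne j$, $z\in W_i$ and $z'\in W_j$, and let $G=\langle x_i-x_j,z-z'\rangle$. We have $h_{ij}(z)\le\frac78h_{ij}(z_i)+\frac\tau8$, and likewise with $i$ and $j$ exchanged. By (2),
$$G=-h_{ij}(z)-h_{ji}(z')\ge\tfrac78\langle x_i-x_j,z_i-z_j\rangle-\tfrac\tau4\ge\tfrac\tau2 .$$
Convexity gives $g_i(z)\le\tau/8$ and $g_j(z')\le\tau/8$. Using (2) again,
$$g_i(z')=h_{ij}(z')+g_j(z')=G+h_{ij}(z)+g_j(z')\le G+\tfrac\tau4 .$$
Let $\mu=\tau/(2G)\le1$. By convexity $g_i(z+\mu(z'-z))\le\mu G+\tau/4\le\tau$, so $\mu(z'-z)\in F_i-F_i$. Hence $|\langle v,z-z'\rangle|\le G/4$ for every $v\in U_i$. By symmetry the same holds for every $v'\in U_j$. Therefore
$$\big\langle (x_i+v+\lambda z)-(x_j+v'+\lambda z'),\ z-z'\big\rangle\ge G/2+\lambda|z-z'|^2>0,$$
which proves disjointness.

*Step 2: a volume inequality at each scale.* By John's theorem there is an ellipsoid $E_i$, centered at the origin, such that $F_i$ contains a translate of $E_i$ and lies in a translate of $dE_i$. Let $w_1\le\dots\le w_d$ be its semiaxes, and put $\ell_a=\tau/w_a$. We suppress the dependence of these numbers on $i$.

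The set $F_i$ contains $B(x_i,\sqrt\tau)$ and the segment from $x_i$ to $z_i$. Thus $w_1\ge\sqrt\tau/d$ and $1/(4d)\le w_d\le3$. In particular $1\ge\ell_1\ge\dots\ge\ell_d\ge\tau/3$.

Since $F_i-F_i\subset2dE_i$, the set $U_i$ contains the centered segment of half-length $\min\{\ell_a/(16d),\lambda\}$ along the $a$-th axis of $E_i$. The set $\lambda W_i$ contains a translate of $\lambda E_i/8$. So $U_i+\lambda W_i$ contains a cross-polytope whose half-diagonals are $\gtrsim\max\{\min(\ell_a,\lambda),\lambda w_a\}$.

The disjoint sets of Step 1 lie within distance $4\lambda$ of $S$. By (1), this tube has volume $O(\lambda^{d-k})$. Dividing by $\lambda^d$, we obtain
$$\sum_i\ \prod_{a=1}^d\max\{\min(\ell_a/\lambda,1),\ w_a\}\lesssim\lambda^{-k}. \tag{3}$$

*Step 3: choosing the scales.* For $0\le p\le d-1$ define
$$\Phi_p(i)=\prod_{\max(p-k,0)<a\le p}\ell_a\ \prod_{p<a\le d-1}w_a .$$
We claim that
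$$\sum_i\Phi_p(i)\lesssim\log(1/\tau). \tag{4}$$
For $p\le k$ this follows from (3) with $\lambda=1$, because $w_d\gtrsim1$.

For $p>k$, group the indices by the power of two $\lambda$ for which $\lambda/2<\ell_{p-k+1}\le\lambda$. There are $O(\log(1/\tau))$ groups. Within a group, the $a$-th factor of (3) is at least $\frac12$ for $a\le p-k$, at least $\ell_a/\lambda$ for $p-k<a\le p$, and at least $w_a$ for $a>p$. The product is therefore $\gtrsim\lambda^{-k}\Phi_p(i)$. So each group contributes $O(1)$ to (4).

*Step 4: combining the inequalities.* Fix $i$. Set $p_0=0$ and $p_t=b+(t-1)k$ for $1\le t\le q+1$, so that $p_{q+1}=d-1$. Let $\Pi_t=\prod_{p_{t-1}<a\le p_t}w_a$. Then $\Phi_0=\prod_{s\ge1}\Pi_s$, and for $t\ge1$,
$$\Phi_{p_t}=\tau^{p_t-p_{t-1}}\,\Pi_t^{-1}\prod_{s>t}\Pi_s .$$
Define $A_0=\Phi_0$ and $A_t=\sqrt{A_{t-1}\Phi_{p_t}}$. By induction $A_t=\tau^{e_t}\prod_{s>t}\Pi_s$, where $e_1=b/2$ and $e_{t+1}=(e_t+k)/2$. Hence $e_{q+1}=\alpha$ and $A_{q+1}=\tau^\alpha$.

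The number $A_{q+1}$ is a weighted geometric mean of the $\Phi_{p_t}(i)$. So $\max_p\Phi_p(i)\ge\tau^\alpha$ for every $i$. Summing over $i$ and applying (4) gives the theorem. ∎

Call an entry $x_i$ of a finite list of points *exposed* if there is a point $z_i\in B(x_i,2)$ such that
$$|z_i-x_j|\ge\max\{1,\ |z_i-x_i|+\tau\}\quad\text{for all } j\ne i .$$

**Corollary 2.** *A finite list of points of a data manifold has $O(\tau^{-\alpha}\log(1/\tau))$ exposed entries.*

*Proof.* The exposed entries with $|z_i-x_i|<\frac12$ are pairwise more than $\frac12$ apart, so there are $O(1)$ of them. The others have $-h_{ij}(z_i)\ge\tau/2$ for all $j\ne i$. By (2), they satisfy the hypotheses of Theorem 1. ∎

The $n$ training points and a test point are exchangeable. Corollary 2 therefore gives
$$\Pr[\text{the test point is exposed among the } n+1 \text{ points}]\lesssim\frac{\tau^{-\alpha}\log(1/\tau)}{n}. \tag{5}$$
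This is the leave-one-out argument of Haussler et al. (1994).

## 5 A Provable Cost of Codimension

### 5.1 A Simple Example

A circular arc of unit length carries about $\tau^{-1/2}$ exposed points. In $\mathbb R^3$ a curve of the same length can carry more. Draw a zigzag with period and amplitude $\sqrt\tau$ along the $u_1$-axis of the plane, and lift it to the concave surface
$$u_3=-\frac{u_1^2}{2}-\frac{u_2^2}{2\sqrt\tau}.$$
The lifted curve has bounded length. Each of its $\tau^{-1/2}$ teeth turns through a constant angle and carries about $\tau^{-1/4}$ exposed points, for a total of $\tau^{-3/4}$.

A fourth dimension allows a smaller tooth between each pair of consecutive points, which gives $\tau^{-7/8}$. Each exposed point can be moved in or out independently of the others, and a learner that has not sampled it cannot tell which way it was moved. We now make this precise.

### 5.2 Dual Grids

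Put $\eta=16\tau$, $\theta=4\tau$ and $c=1/(30\sqrt d)$. Let $k\le m<d$, and divide the coordinates of $\mathbb R^m$ into $k$ *tracks* whose sizes differ by at most one. Give each coordinate $j$ an integer $M_j\ge2$ and two positive spacings with $\ell_jw_j=\eta$. For $a\in A=\prod_j\{0,\dots,M_j-1\}$ define
$$u_a=(\ell_ja_j)_j,\qquad v_a=(w_ja_j)_j,\qquad c_a=\tfrac12\langle u_a,v_a\rangle=\tfrac\eta2|a|^2 .$$

Number the coordinates of each track $1,2,\dots$. The grid $\{u_a\}$ is *nested* if $M_j\ell_j\le c\,\ell_{j-1}$ along every track, where $\ell_0=1$. By Lemma 10, a nested grid lies on the image of an injective $\frac1{10}$-Lipschitz map $[0,1]^k\to B(0,\frac1{10})$. In both of our applications every $u_a$ and $v_a$ lies in $B(0,\frac1{10})$.

For $\sigma\in[-1,1]^A$ define the convex function
$$\varphi_\sigma(u)=\max_{a\in A}\{\langle u,v_a\rangle-c_a-\sigma_a\theta\}.$$
It is $\frac1{10}$-Lipschitz, and $|\varphi_\sigma|\le\frac1{50}$ on $B(0,\frac1{10})$. We have $\langle u_a,v_{a'}\rangle-c_{a'}=c_a-\frac\eta2|a-a'|^2$ and $\eta/2=2\theta$. It follows that
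$$\varphi_\sigma(u_a)=c_a-\sigma_a\theta. \tag{6}$$

### 5.3 The Sample Complexity of the Decision Axis

**Theorem 3.** *Every learner has worst-case axis risk $\gtrsim\min\{1,\tau^{-\alpha}/n\}$. The nearest neighbor classifier has worst-case axis risk $\lesssim\tau^{-\alpha}\log(1/\tau)/n$.*

*Proof.* We begin with the upper bound. Suppose nearest neighbors errs at some $z\in V_\tau(x)$, say with $x\in\mathcal M_1$. A sample nearest to $z$ then lies on $\mathcal M_2$. So the distance from $z$ to every sample is at least
$$\operatorname{dist}(z,\mathcal M_2)\ge\max\{2-|z-x|,\ |z-x|+2\tau\}\ge1 .$$
Thus $x$ is exposed, and (5) applies.

Next we prove the lower bound. Take $m=d-1$, and along each track set
$$\ell_j=\eta^{1-2^{-j}},\qquad w_j=\eta^{2^{-j}},\qquad M_j=\lfloor c/w_j\rfloor .$$
The grid $\{u_a\}$ is nested, $|v_a|\le c\sqrt d$, and $|A|\gtrsim\tau^{-\alpha}$. Let $\mathcal U$ be the manifold through this grid given by Lemma 10, and let $y=(0,\dots,0,3)$. For $\sigma\in\{\pm1\}^A$ define
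$$\mathcal M_1^\sigma=\{(u,-\varphi_\sigma(u)):u\in\mathcal U\},$$
$$\mathcal M_2=\Big\{y+\tfrac1{2\sqrt k}\big(t,0,\dots,0,\textstyle\sum_it_i\big):t\in[0,1]^k\Big\}.$$
These are class manifolds at distance at least $2$.

Put $x_a=(u_a,-c_a)$. By (6), $\mathcal M_1^\sigma$ contains the point $x_a^\sigma=(u_a,-c_a+\sigma_a\theta)$. Let $\nu_a$ be the unit vector along $(v_a,1)$. Its last coordinate is at least $0.99$. Let $z_a=x_a+s_a\nu_a$ be equidistant from $x_a$ and $y$, so that
$$s_a=\frac{|y-x_a|^2}{2\langle y-x_a,\nu_a\rangle}\in[1.5,\,1.6].$$
The first $d-1$ coordinates of $z_a-y$ have norm at most $0.3$, and the last coordinate is at most $-1.4$. So $\langle z_a-y,y'-y\rangle\le0$ for all $y'\in\mathcal M_2$, and hence $\operatorname{dist}(z_a,\mathcal M_2)=s_a$.

If $\sigma_a=1$, then
$$|z_a-x_a^\sigma|^2\le s_a^2-1.98\,s_a\theta+\theta^2\le(s_a-2\tau)^2,$$
so $z_a\in V_\tau(x_a^\sigma)$.

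If $\sigma_a=-1$, then $\varphi_\sigma(u)\ge\langle u,v_a\rangle-c_a+\theta$ for all $u$. Every $x\in\mathcal M_1^\sigma$ therefore satisfies $\langle x-x_a,(v_a,1)\rangle\le-\theta$. This gives
$$|z_a-x|\ge\langle z_a-x,\nu_a\rangle\ge s_a+2\tau,$$
so $z_a\in V_\tau(y)$.

Lemma 11, with $y_a^\sigma=y$, now gives the lower bound. ∎

Ordinary accuracy behaves very differently. Nearest neighbors misclassifies a point of $\mathcal M$ only if no sample is at distance less than $2$ from it. Its ordinary error is thus at most $C_k/n$, with a constant that depends only on $k$. Codimension affects only the cost of robustness.

## 6 Robustness at a Fixed Radius

We turn to the ball risk. In codimension one, Theorem 3 shows that about $\tau^{-k/2}$ samples suffice. In high codimension every learner again needs nearly $\tau^{-k}$.

**Theorem 4.** *Let $d\ge k+2$. Split $d-2$ into parts $q'_1,\dots,q'_k$ that differ by at most one, and put*
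$$\gamma=\sum_{t=1}^k\frac{q'_t}{q'_t+1}\ \ge\ k-\frac{k^2}{d-1}.$$
*Every learner has worst-case ball risk $\gtrsim\min\{1,\tau^{-\gamma}/n\}$.*

*Proof.* The inequality for $\gamma$ holds because $k(q'_t+1)\ge d-1$.

Take $m=d-2$. Along a track of size $q'$ set
$$\ell_j=\eta^{j/(q'+1)},\qquad w_j=\eta/\ell_j,\qquad M_j=\lfloor c\,\eta^{-1/(q'+1)}\rfloor .$$
Then $|A|\gtrsim\tau^{-\gamma}$. The grid $\{u_a\}$ is nested, and so is $\{v_a\}$ when each track is read backwards. Let $\mathcal U$ and $\mathcal V$ be the manifolds through these grids given by Lemma 10.

Define $\psi_\sigma(v)=\max_{|u|\le1/10}\{\langle u,v\rangle-\varphi_\sigma(u)\}$. This function is $\frac1{10}$-Lipschitz and at least $-\frac1{50}$. The definition of $\varphi_\sigma$ and (6) give $\psi_\sigma(v_a)=c_a+\sigma_a\theta$.

We lift the two classes in orthogonal directions, as in Lenz's construction of many unit distances:
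$$\mathcal M_1^\sigma=\Big\{\big(u,\ \sqrt{2-|u|^2+2\varphi_\sigma(u)},\ 0\big):u\in\mathcal U\Big\},$$
$$\mathcal M_2^\sigma=\Big\{\big(v,\ 0,\ \sqrt{2-|v|^2+2\psi_\sigma(v)}\big):v\in\mathcal V\Big\}.$$
The radicands exceed $1$ and are $\frac25$-Lipschitz, so these are class manifolds. The squared distance between the points over $u$ and $v$ is
$$4+2\big(\varphi_\sigma(u)+\psi_\sigma(v)-\langle u,v\rangle\big)\ge4 .$$

Let $x_a^\sigma$ and $y_a^\sigma$ be the points over $u_a$ and $v_a$. They depend on $\sigma$ only through $\sigma_a$. Compare the position of $x^\sigma_a$ when $\sigma_a=1$ with the position of $y^\sigma_a$ when $\sigma_a=-1$. Their squared distance is $4-4\theta\le(2-2\tau)^2$. Their midpoint $z_a$ is therefore within $1-\tau$ of both, and Lemma 11 applies. ∎

Following Khoury and Hadfield-Menell (2018), call a learner *ball-based* if its output agrees with the label of each sample on the open ball of radius $\operatorname{rch}\Lambda$ around that sample. This models adversarial training that succeeds perfectly on the training set.

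**Theorem 5.** *Every ball-based learner has worst-case ball risk $\lesssim\tau^{-\alpha}\log(1/\tau)/n$. Some ball-based learner has worst-case ball risk $\gtrsim\min\{1,\tau^{-\alpha}/n\}$.*

*Proof.* Suppose the learner errs at some $z\in B(x,1-\tau)$. Samples with the label of $x$ are then at distance at least $1$ from $z$. The other samples are at distance at least $1+\tau$. So $x$ is exposed, and (5) applies.

For the lower bound, consider the learner that predicts $1$ on the balls around samples of class $1$ and predicts $2$ elsewhere. Use the construction of Theorem 3 with $\sigma=0$, and translate $\mathcal M_2$ so that $y=(0,\dots,0,2)$. Since $\varphi_0\ge0=\varphi_0(0)$, we have $\operatorname{rch}\Lambda=1$.

Give each $x_a$ mass $p=1/(2\max\{|A|,n\})$, and give the remaining mass to $y$. For $a'\ne a$ we have
$$\langle x_{a'}-x_a,(v_a,1)\rangle=-\tfrac\eta2|a-a'|^2\le-8\tau .$$
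So the point $x_a+(1-\tau)\nu_a$ is at distance more than $1$ from every other $x_{a'}$. It is misclassified whenever $x_a$ is not sampled, which has probability $(1-p)^n\ge\frac12$. The expected risk is at least $|A|p/2$. ∎

Nearest neighbors can do better. An exposed point is not enough to make it err at a fixed radius. There must also be a sample of the other class almost directly opposite, and that class is low-dimensional too.

**Theorem 6.** *Let $\kappa=k^2/(12(d+2)^2)$. The nearest neighbor classifier has worst-case ball risk $\lesssim\tau^{-(k-\kappa)}/n$.*

*Proof.* In a finite list of points of $\mathcal M$, call $x_i$ *vulnerable* if some $z_i\in B(x_i,1-\tau)$ has, among the other entries, a nearest point $y_i$ with the opposite label. By exchangeability it suffices to show that $O(\tau^{-k+\kappa})$ entries are vulnerable. By symmetry we count only those on $\mathcal M_1$.

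Write $|z_i-x_i|=\rho_i$ and $|z_i-y_i|=\rho_i+s_i$. The separation of the classes gives $2\rho_i+s_i\ge2$, so $s_i\ge2\tau$. An entry with $s_i\ge1$ is at distance at least $1$ from all others, so there are $O(1)$ of these.

Group the rest by the power of two $s\in[\tau,\frac12]$ with $s\le s_i<2s$. Within a group, for $j\ne i$,
$$h_{ji}(z_i)\ge\tfrac12s_i(2\rho_i+s_i)\ge s.$$
The parallelogram law gives
$$|2z_i-x_i-y_i|^2=2\rho_i^2+2(\rho_i+s_i)^2-|x_i-y_i|^2\le16s .$$

Now divide the parameter cube of $\mathcal M_1$ into $O(s^{-k/2})$ subcubes of side at most $\sqrt s$. For the entries in one subcube, the points $z_i$ lie within $O(\sqrt s)$ of a translate of $\frac12\mathcal M_2$. These entries satisfy the hypotheses of Lemma 12, so there are $O(s^{-k/2+\kappa})$ of them. Each group thus has $O(s^{-k+\kappa})$ entries. Summing over $s$ completes the proof. ∎

The quantity $k-\alpha$ decays exponentially in $d/k$, while $\kappa$ decays quadratically. For each $k$ and all large $d$, Theorems 5 and 6 therefore separate the two methods by a power of $1/\tau$.

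The gradual dependence on codimension is a property of the Euclidean norm. Under $\|\cdot\|_\infty$ the full price is already paid in codimension one.

**Theorem 7.** *Measure the class separation and the threat balls in $\|\cdot\|_\infty$. For every $d>k$, the optimal worst-case ball risk is $\Theta(\min\{1,\tau^{-k}/n\})$.*

*Proof.* If $\|\cdot\|_\infty$-nearest neighbors errs within $1-\tau$ of $x$, then $x$ is at distance at least $2\tau$ from every sample. The upper bound follows from (1) and exchangeability.

For the lower bound we work in $\mathbb R^{k+1}$. Let $e=(1,\dots,1)$ and $\beta=1/(k\sqrt{k+1})$. Every $u\in e^\perp$ has a coordinate that is at least $\beta|u|$. In a cube $Q\subset e^\perp$ of side $\frac12$, take a grid $\{u_a\}$ of spacing $2\tau/\beta$. It has $\gtrsim\tau^{-k}$ points.

Extend $u_a\mapsto\sigma_a\tau$ to a $\beta$-Lipschitz function $\chi$ on $Q$. Put $\mathcal M^\sigma_1=\{u+\chi(u)e:u\in Q\}$ and $\mathcal M^\sigma_2=\mathcal M^\sigma_1+2e$. These are class manifolds. Their $\|\cdot\|_\infty$-distance is at least $2$, because $u'-u+(\chi(u')-\chi(u))e$ always has a nonnegative coordinate. Apply Lemma 11 with $x_a^\sigma=u_a+\sigma_a\tau e$, $y_a^\sigma=x_a^\sigma+2e$ and $z_a=u_a+e$. ∎

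## 7 A Tight Bound on Model Size

Theorem 1 also bounds the number of points needed to describe a set as it appears from a distance.

**Theorem 8.** *Let $S\subset\mathbb R^d$ be compact and satisfy (1). There is a set $X\subset S$ of size $O(\tau^{-\alpha}\log(1/\tau))$ such that*
$$\operatorname{dist}(z,X)<\operatorname{dist}(z,S)+\tau\quad\text{whenever}\quad\tfrac12\le\operatorname{dist}(z,S)\le2 .$$
*Moreover $\operatorname{conv}X$ is within Hausdorff distance $\tau$ of $\operatorname{conv}S$. The exponent $\alpha$ cannot be lowered in either statement.*

*Proof.* Start with $X=\emptyset$. While some point $z_j$ violates the inequality, add to $X$ a point $x_j\in S$ nearest to $z_j$. For $i<j$ we have $-h_{ji}(z_j)\ge\tau/2$ and $-h_{ij}(z_i)\ge0$. So Theorem 1, with $\tau/2$ in place of $\tau$, bounds the number of steps.

Let $\nu$ be a unit vector, and let $x\in S$ maximize $\langle\cdot,\nu\rangle$. The point $x+\nu$ is at distance $1$ from $S$, so some $x'\in X$ lies within $1+\tau$ of it. Then $\langle x',\nu\rangle\ge\langle x,\nu\rangle-\tau$. Thus the first statement implies the second.

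For sharpness take $S=\{x_a\}$ from the proof of Theorem 3. By the computation in the proof of Theorem 5, each of these $\gtrsim\tau^{-\alpha}$ points is at distance more than $\tau$ from the convex hull of the others. ∎

Call a classifier *$\tau$-faithful* to $\mathcal M$ if it is correct on $V_\tau(x)$ for every $x\in\mathcal M$.

**Theorem 9.** *Every data manifold has a $\tau$-faithful nearest neighbor classifier with $O(\tau^{-\alpha}\log(1/\tau))$ stored points. Conversely, a family of classifiers that contains a $\tau$-faithful member for every data manifold has VC dimension $\gtrsim\tau^{-\alpha}$.*

*Proof.* Store the set given by Theorem 8 for $S=\mathcal M$, together with a $\frac12$-cover of $\mathcal M$ by $O(1)$ of its points. Let $z\in V_\tau(x)$, say with $x\in\mathcal M_1$. If $\operatorname{dist}(z,\mathcal M)\ge\frac12$, then some stored point is within
$$\operatorname{dist}(z,\mathcal M)+\tau<\operatorname{dist}(z,\mathcal M_2)$$
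of $z$. Otherwise some stored point is within $1$ of $z$, while $\operatorname{dist}(z,\mathcal M_2)>\frac32$. In both cases $z$ receives the label $1$.

For the converse, a classifier that is faithful to $\mathcal M_1^\sigma\cup\mathcal M_2$ in the proof of Theorem 3 labels each $z_a$ according to $\sigma_a$. So the family shatters $\{z_a\}$. ∎

A nearest neighbor classifier compares two maxima of affine functions. Hence a single ReLU architecture with $O(\tau^{-\alpha}\log(1/\tau))$ parameters and $O(\log(1/\tau))$ layers suffices for all data manifolds. Conversely, a ReLU architecture with $W$ parameters and $L$ layers has VC dimension $O(WL\log W)$ (Bartlett et al., 2019). So any such architecture has $WL\log W\gtrsim\tau^{-\alpha}$.

## 8 Conclusion

Codimension raises the cost of robust classification for every learner. For learning the decision axis we have found the exact exponent, both for the number of samples and for the size of the model. At a fixed radius we have found the exact exponent of ball-based adversarial training, and shown that nearest neighbors improves on it in high codimension.

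We have not determined the optimal exponent at a fixed radius. For $d\ge k+2$, its distance from $k$ lies between $k^2/(12(d+2)^2)$ and $k^2/(d-1)$. Our lower bounds are also worst-case statements. The hard distributions depend on $\tau$, and their manifolds bend at many scales. They do not apply under a curvature bound that is uniform in $\tau$, and the exponent for smoothness between Lipschitz and $C^2$ remains open.

## A Auxiliary Results

**Lemma 10.** *A nested grid lies on the image of an injective $\frac1{10}$-Lipschitz map $[0,1]^k\to B(0,\frac1{10})$.*

*Proof.* Consider one track, and let $T(u)$ be the sum of its coordinates. Nestedness gives $\sum_{i>j}M_i\ell_i\le\frac43c\,\ell_j\le\ell_j/3$ for every $j\ge0$. Suppose two grid points $u,u'$ first differ in coordinate $j$. Then $|u_j-u'_j|\ge\ell_j$, and so
$$|u-u'|\le\tfrac43|u_j-u_j'|\le2\,|T(u)-T(u')| .$$
Join the grid points by segments in order of increasing $T$, and parametrize the resulting curve by $T$. This curve is injective and $2$-Lipschitz, and it starts at the origin. Its parameter interval has positive length at most $\frac43c$. Rescaled to $[0,1]$, it is $3c$-Lipschitz.

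The product of the $k$ curves is injective and $3c$-Lipschitz. Its image lies within $3c\sqrt k\le\frac1{10}$ of the origin. ∎

The next lemma adapts the lower bound argument of Ehrenfeucht et al. (1989). It holds for each of our threat regions.

**Lemma 11.** *Let $z_a$, $a\in A$, be $N\ge2$ points. Suppose that for each $\sigma\in\{\pm1\}^A$ there is a data manifold containing points $x_a^\sigma$ of class $1$ and $y_a^\sigma$ of class $2$, which depend on $\sigma$ only through $\sigma_a$. Suppose that $z_a$ lies in the threat region of $x_a^\sigma$ when $\sigma_a=1$, and in that of $y_a^\sigma$ when $\sigma_a=-1$. Then every learner has worst-case risk at least $\frac1{32}\min\{1,N/n\}$.*

*Proof.* Choose $\sigma$ uniformly at random. Fix $a_0\in A$ and put $p=1/(4\max\{N,n\})$. To draw a sample, choose each index $a\ne a_0$ with probability $2p$, and choose $a_0$ otherwise. Then output $x_a^\sigma$ or $y_a^\sigma$ with equal probability.

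An index $a\ne a_0$ is never chosen with probability $(1-2p)^n\ge\frac12$. On that event $\sigma_a$ is independent of the learner's output, which therefore mislabels $z_a$ with probability $\frac12$. Each mislabeled $z_a$ accounts for mass $p$ in the risk. So the expected risk is at least $(N-1)p/4\ge Np/8$. ∎

## B Additional Theoretical Results

The following count is used in Theorem 6. Unlike Theorem 1, it assumes that the points $z_i$ also lie near a low-dimensional set.

**Lemma 12.** *Let $0<s<1$, and let $(x_i,z_i)$, $1\le i\le N$, be pairs of points of $\mathbb R^d$ with $h_{ij}(z_j)\ge s$ for all $i\ne j$. Suppose that for every $\delta\in[\sqrt s,1]$, the $x_i$ are covered by $O(\delta^{-k})$ sets of diameter $\delta\sqrt s$, and the $z_i$ are covered by $O(\delta^{-k})$ sets of diameter $\delta$. Then $N\lesssim s^{-k/2+\kappa}$.*

*Proof.* We may assume $N\ge2$. Put $r=d+2$, $L=\lceil2r/k\rceil$ and $K=s^{-1/(2L)}$. Let $\Delta=s^{-k/2}/N=K^{kL}/N$. We must show that $\Delta\gtrsim s^{-\kappa}$.

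The matrix $D_{ij}=h_{ij}(z_j)$ has rank at most $r$. Its diagonal is zero and its other entries are at least $s$. By (2),
$$D_{il}+D_{li}=\langle x_i-x_l,z_i-z_l\rangle,\qquad D_{ij}=D_{il}+\langle x_i-x_l,z_l-z_j\rangle+D_{lj}. \tag{7}$$
The plan is to find a small set of columns whose entries identify at least half of the rows.

For a set $J$ of indices, let $H(J)$ be the set of linear combinations of the columns in $J$ whose coefficients have absolute sum at most $1$. Every $J$ contains a subset $J'$ of size at most $r$ such that $H(J)\subset rH(J')$. To see this, choose a basis of maximal volume among these columns and apply Cramer's rule. We call $J'$ a *spanner* of $J$, following Awerbuch and Kleinberg (2004).

*Clusters.* For $1\le t\le L$, partition the indices in two ways.

- The partition $\mathcal P_t$ has $O(K^{k(t-1)})$ classes. In each class the $x_i$ have diameter at most $\sqrt s\,K^{1-t}$.
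- The partition $\mathcal Q_t$ has $O(K^{k(L-t)})$ classes. In each class the $z_i$ have diameter at most $\sqrt s\,K^{t}$.

Let $\mathcal Q_0$ consist of singletons. Using dyadic cubes, we may assume that $\mathcal Q_{t-1}$ refines $\mathcal Q_t$.

A *$t$-cluster* is the intersection of a class of $\mathcal P_t$ with a class of $\mathcal Q_t$. Over all $t$ there are at most $CK^{k(L-1)}$ clusters, for a constant $C$. By (7), distinct members $i,l$ of a $t$-cluster have $D_{il}\le sK$. They also lie in different classes of $\mathcal Q_{t-1}$. This is clear for $t=1$, and for $t\ge2$ we would otherwise have $2s\le D_{il}+D_{li}\le s$.

Put $\pi=8CK^{k(L-1)}/N=8C\Delta K^{-k}$. If $\pi\ge1$, then $\Delta\gtrsim K^k\ge s^{-\kappa}$, because $L\le3r/k$. So assume $\pi<1$.

*Random marking.* Mark each class of $\mathcal Q_0,\dots,\mathcal Q_{L-1}$ independently with probability $\pi$. Let $S_t(i)$ be the set of indices $j$ such that

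- $j$ lies in the same class of $\mathcal Q_t$ as $i$,
- the classes of $j$ in $\mathcal Q_0,\dots,\mathcal Q_{t-1}$ are all marked, and
- $D_{ij}\le2tsK$.

Call $i$ *$t$-good* if column $i$ lies in $r^tH(S_t(i))$. Since $S_0(i)=\{i\}$, every index is $0$-good.

Fix a $t$-cluster, and condition on the marks in $\mathcal Q_0,\dots,\mathcal Q_{t-2}$. These marks determine which members are $(t-1)$-good. Let $T$ consist of the $(t-1)$-good members whose class in $\mathcal Q_{t-1}$ is marked. Each $(t-1)$-good member belongs to $T$ independently with probability $\pi$.

For $l\in T$ and any $i$ in the cluster, (7) shows that $S_{t-1}(l)\subset S_t(i)$. Hence $i$ is $t$-good whenever column $i$ lies in $rH(T)$. In particular every member of $T$ is $t$-good.

We count the failures as in the sampling lemma of Gärtner and Welzl (2001). Let $\mathcal E_i$ be the event that column $i$ is not in $rH(T\setminus\{i\})$. This event is independent of whether $i\in T$. It holds for at most $r$ members of $T$, since each of them must belong to any given spanner of $T$. Summing over the $(t-1)$-good members of the cluster gives
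$$\sum_i\Pr[i\notin T,\ \mathcal E_i]=\frac{1-\pi}{\pi}\sum_i\Pr[i\in T,\ \mathcal E_i]\le\frac r\pi .$$
So in expectation at most $r/\pi$ members of the cluster are $(t-1)$-good but not $t$-good.

Choose the constant $C$ above large enough that $r$ times the number of clusters is at most $CK^{k(L-1)}$. The expected number of indices that are not $L$-good is then at most $N/8$. Let $Z$ be the set of indices whose classes in $\mathcal Q_0,\dots,\mathcal Q_{L-1}$ are all marked. Then $\mathbb E|Z|=N\pi^L\lesssim\Delta^{L-1}$. By Markov's inequality there is a marking for which at least $N/2$ indices are $L$-good and $|Z|\lesssim\Delta^{L-1}$. Fix such a marking.

*Counting.* For an $L$-good index $i$, let $J(i)\subset Z$ be a spanner of $S_L(i)$. Column $i$ is nonzero and lies in $r^{L+1}H(J(i))$, so $Z$ is nonempty. Define the *signature* of $i$ to consist of $J(i)$ and the entries $D_{ij}$ for $j\in J(i)$, rounded down to multiples of $s/r^{L+1}$. These entries lie in $[0,2LsK]$, so there are $O((|Z|K)^r)$ signatures.

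Suppose $i\neq i'$ had the same signature. Expanding column $i$ in the columns of $J(i)$ would give $|D_{i'i}-D_{ii}|<s$, which is impossible. Therefore
$$K^{kL}/\Delta=N\lesssim(\Delta^{L-1}K)^r .$$
Since $r\le kL/2$, this gives $\Delta^{1+r(L-1)}\gtrsim K^{kL/2}=s^{-k/4}$. Finally $1+r(L-1)\le3r^2/k$, so $\Delta\gtrsim s^{-k^2/(12r^2)}=s^{-\kappa}$. ∎
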